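# What Local Gossip Can Buy: Tight Round Complexity of High-Dimensional Nonconvex Federated Optimization with Unlimited Local Computation and Bounded Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid federated methods let clients gossip inside clusters between server rounds, so that cheap local work can replace expensive server communication. We determine how far this replacement can go. Each client knows its entire loss, computes without limit, and encodes its messages arbitrarily. The clients send at most $B$ bits in total, on a schedule that does not depend on the data.

Consider $K\ge2$ clusters of $n$ clients, $L$-smooth losses and initial gap $\Delta$. Put $A=L\Delta/\varepsilon^2$. Assume that $\varepsilon$ is small, that the permitted gradient norm is at least of order $(Kn)^{1/4}\sqrt{L\Delta}$, and that the dimension is at least of order $A\log(KnAB)$. With fixed clusters, of which the server hears $M$ per round, finding an $\varepsilon$-stationary point takes $\Omega(A(1+\sqrt K/M))$ rounds in the worst case, however many local steps are allowed. If clusters are redrawn at random in each round and all are heard, enough local steps reduce the number of rounds to $\mathcal O(A/\sqrt n)$, and no further. Both rates are attained with exact gradients and polynomially many bits. The lower bounds follow from one theorem for arbitrary communication schedules, which makes no oracle, span or zero-respecting assumption.

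## 1 Introduction

In federated learning [1], clients train a shared model under the coordination of a server. Server rounds are costly, so clients take many local steps between them. With heterogeneous data, additional steps may fail to improve the convergence guarantee, and may even worsen it. Wang, Fang and Chen [2] call this the *dilemma of local steps*.

Their remedy, HA-Fed, combines an adaptive server optimizer with gossip inside fixed clusters. For well-connected clusters they obtain a squared gradient norm of order $1/\sqrt{T\tau M}$, with $T$ rounds, $\tau$ local steps and $M$ sampled clients. This guarantee requires $T>\tau M$. It therefore leaves out the regime in which local work is much cheaper than server communication.

Oracle lower bounds do not settle that regime either. They restrict how a client examines its own loss, or require iterates to lie in a span. Their usual hard instances are specified by polynomially many vectors, which a client with full knowledge of its loss could simply transmit. This leads to the following question:

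*If local computation is free and messages can encode anything, how many server rounds can **local steps and gossip** save?*

We answer it up to constant factors. Write $A=L\Delta/\varepsilon^2$, the order of the number of rounds used by gradient descent. Table 1 gives the answer.

| Clusters | Cluster graph and local steps | Optimal rounds |
|---|---|---|
| Fixed, $M$ of $K$ heard | any graph, any $\tau$ | $A(1+\sqrt K/M)$ |
| Redrawn, all heard | connected, $\tau\ge2\sqrt n\cdot\mathrm{diam}$ | $A/\sqrt n$ |
| Redrawn, all heard | complete, any $\tau$ | $A/\min\{\tau,\sqrt n\}$ |
| Redrawn, all heard | ring, any $\tau$, $K\ge\sqrt n$ | $A/\sqrt{\min\{\tau,n\}}$ |

*Table 1: Worst-case server rounds, up to absolute constants. All rows assume $K\ge2$ and a data-independent schedule. They also assume the conditions (5.1) on accuracy, gradient bound and dimension, and a bit budget no smaller than a fixed polynomial.*

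Our contributions are the following.

1. We prove a lower bound for every data-independent communication schedule, with unlimited local computation (Theorem 5.3). The required dimension is nearly linear in $A$ and only logarithmic in the number of bits. To our knowledge, tight multi-round bounds for smooth nonconvex problems were previously known only under oracle or structural restrictions.
2. We show that with fixed clusters, no amount of local work beats the first row of Table 1 (Theorem 5.5). This holds for every server optimizer, even with two clusters and unlimited traffic inside them.
3. We show that redrawing the clusters makes local steps useful without any similarity assumption on the losses (Theorem 5.7). The best possible saving is a factor of order $\sqrt n$. We also determine the dependence on $\tau$ for the complete and ring clusters in Table 1.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $[N]=\{1,\dots,N\}$. We write $a_+=\max\{a,0\}$ and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences.

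## 2 Related Work

**Federated learning with gossip:** Hybrid methods are analyzed in [2, 3, 4, 5] in terms of heterogeneity and mixing parameters. Moshpit SGD [6] averages over changing groups. Local steps are known to save rounds when client Hessians are similar [7, 8], which we do not assume. Our upper bounds use the recursive estimator and normalized steps of SPIDER [9]. The idea of running an inner loop on one randomly populated machine comes from distributed SVRG for convex problems [10].

**Lower bounds for optimization:** Carmon et al. [11] prove the $\Omega(A)$ oracle bound using a chain of gates. Multi-round distributed bounds restrict the updates or the oracle [8, 12, 13, 14]. Arjevani and Shamir [12] also treat unrestricted algorithms, for a single round. Peng, Tang and Jia [15] prove the $\Omega(\sqrt N A)$ query bound for sums of $N$ individually smooth functions. Our instance uses the chain idea of [11] and the weak shared signal of [15]. It adds exponentially many decoy gates, so that reading a whole loss does not reveal the chain.

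**Communication complexity:** Our hidden path is a form of pointer chasing [16]. Babichenko and Rubinstein [17] embed hidden paths in continuous potentials to bound the total communication needed for equilibria of potential games. Our concern is the sharp number of rounds when messages are very long. We borrow the rectangle inequality for Hellinger distance from [18] and the Fisher information method of [19].

## 3 Preliminaries on Hybrid Federated Optimization

Client $i\in[N]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x).$$
A protocol *succeeds* if, on every admissible instance, its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

**Protocols.** Besides the clients there may be *helpers*, such as servers, which hold no data. A *schedule* is a finite sequence of events. At each event, a prescribed node reads the messages of prescribed earlier events and sends a message. The *past* of an event consists of the event itself, the earlier events of its node, and the events it reads, closed under transitivity.

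A message may be any measurable function of the node's entire loss, the earlier messages in its past, and a shared random seed. Client messages have prescribed lengths, totaling at most $B\ge1$ bits. Helper messages are unrestricted. At the end, a helper outputs $\hat x$. The schedule may depend on the seed but not on the losses.

**Hybrid rounds.** The $N=Kn$ clients occupy the vertices of $K$ copies of a connected graph on $n$ vertices, whose diameter is denoted $\mathrm{diam}$. A round has three parts.

1. The server sends messages to the clients.
2. There are $\tau\ge1$ local steps. In each, every client computes and then sends messages to its neighbors.
3. Members of $M\le K$ clusters upload to the server. The protocol selects these clusters by a data-independent rule.

Thus $M$ counts clusters from now on. HA-Fed has $M=K$, and $n=1$ is ordinary federated learning with partial participation.

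Clusters are *fixed* if the assignment of clients to vertices is given and never changes. They are *redrawn* if it is an independent uniform permutation in every round.

**Windows.** A *window* is an interval of consecutive events. It is *$q$-narrow* if, for each client event $e$ in it, at most $q$ clients have an event that lies both in the window and in the past of $e$. For example, a hybrid round is $n$-narrow.

## 4 Proposed Method

A freshly drawn cluster is a random sample of the clients. Given the global gradient at one point, the cluster can track that gradient for several steps by consulting a new batch of its members at each step. Taking $s$ steps requires batches of size about $s$, so $n$ members support about $\sqrt n$ steps.

Fix a step length $\gamma$. To keep messages finite, let $\hat g_i(x)$ be $\nabla f_i(x)$ with each coordinate rounded to the nearest multiple of $L\gamma/\sqrt d$. Put $\hat g=\frac1N\sum_i\hat g_i$. Let $\mathrm{step}(v)$ be $\gamma v/\|v\|$ with each coordinate rounded toward zero to a multiple of $\gamma/(4\sqrt d)$, and set $\mathrm{step}(0)=0$.

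---
**Algorithm 1** Relay-Fed

**Input:** step length $\gamma$, relay length $s\le\sqrt n$, number of phases. Start from $y_0=0$.

Each phase takes two rounds.

1. In the first round, the server broadcasts $y_0$ and collects $v_0=\hat g(y_0)$.
2. In the second round, it sends $(y_0,v_0)$ to the first cluster. Let $\mathcal B_1,\dots,\mathcal B_{s-1}$ be the clients occupying predetermined disjoint sets of $s$ vertices there.
3. For $r=1,\dots,s-1$, the cluster sets $y_r=y_{r-1}-\mathrm{step}(v_{r-1})$ and computes $v_r$ by (4.1) or (4.2).
4. The cluster uploads $y_s=y_{s-1}-\mathrm{step}(v_{s-1})$, which becomes the next $y_0$.

**Output:** a uniformly random one of the points $y_0,\dots,y_{s-1}$ over all phases. Its index is drawn in advance, and that point is also uploaded.

---

Write $D_i=\hat g_i(y_r)-\hat g_i(y_{r-1})$ and $\mathcal U_r=\mathcal B_1\cup\dots\cup\mathcal B_{r-1}$. On a general graph we use
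$$v_r=v_{r-1}+\frac1N\sum_{i\in\mathcal U_r}D_i+\Big(1-\frac{|\mathcal U_r|}N\Big)\frac1s\sum_{i\in\mathcal B_r}D_i.\tag{4.1}$$
Each update takes at most $2\,\mathrm{diam}$ local steps on a breadth-first tree. On a ring we use
$$v_r=v_{r-1}+\frac1s\sum_{i\in\mathcal B_r}D_i.\tag{4.2}$$
Here the batches are consecutive arcs. A token carrying the iterates, the estimate and a partial sum completes the relay in fewer than $s^2$ local steps.

## 5 Convergence Analysis

**Assumption 5.1** (Smoothness and initial gap). Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 5.2** (Bounded gradient). For all $i$ and $x$, $\|\nabla f_i(x)\|\le G$.

Assumption 5.2 also bounds the heterogeneity within and between clusters. In our upper bounds, $G$ affects only the message length, and only logarithmically. Gradients are exact throughout, so the lower bounds also apply to classes that permit gradient noise.

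### 5.1 Lower Bound for Arbitrary Schedules

**Theorem 5.3** (Narrow windows). There are absolute constants $c,C>0$ with the following property. Let $q$ be an integer with $1\le q\le N/2$, and suppose that
$$A\ge C\sqrt q,\qquad G\ge Cq^{1/4}\sqrt{L\Delta},\qquad d\ge CA\ln(NAB).$$
Suppose that, for every seed, a protocol's schedule can be cut into at most $cA/\sqrt q$ windows that are $q$-narrow. Then on some instance satisfying Assumptions 5.1–5.2,
$$\Pr\big(\|\nabla f(\hat x)\|\le\varepsilon\big)\le\tfrac14.$$

**Remark 5.4.** Some limit on messages is necessary, since clients could otherwise upload their losses. The limit here is mild. Dimension $\mathcal O(A\ln(NA))$ already defeats any fixed polynomial budget in $d,N,A$. Such budgets suffice for Hessians, or derivative tensors of any fixed order, at polynomial bit precision.

For the next two theorems, assume $K\ge2$ and, for a sufficiently large $C$,
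$$A\ge C\sqrt N,\qquad G\ge CN^{1/4}\sqrt{L\Delta},\qquad d\ge CA\ln(NAB).\tag{5.1}$$
The upper bounds need only the first of these conditions. Their protocols send $\mathrm{poly}(N,A)$ messages of $\mathcal O(d\log(dNA(2+G/\varepsilon)))$ bits each.

### 5.2 Convergence Analysis for Fixed Clusters

**Theorem 5.5** (Fixed clusters). Under Assumptions 5.1–5.2 and (5.1), for every cluster graph and every $\tau$, a successful protocol needs
$$T\ge cA\Big(1+\frac{\sqrt K}M\Big)$$
rounds. This remains true if messages inside clusters are unlimited and do not count toward $B$. Conversely, $\mathcal O(A(1+\sqrt K/M))$ rounds suffice.

**Remark 5.6.** The proof of $T\ge cA$ needs only $A\ge C$ and $G\ge C\sqrt{L\Delta}$, together with the dimension condition. Hence every $T$-round protocol has an instance of dimension $\mathcal O(T\ln(KTB))$ with
$$\mathbb E\|\nabla f(\hat x)\|^2\ge cL\Delta/T.$$
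The rate in [2] reaches order $1/T$ exactly at the boundary of its condition on $\tau$. No dimension-free guarantee for a polynomial-bit method with fixed clusters can continue below that order.

### 5.3 Convergence Analysis for Redrawn Clusters

**Theorem 5.7** (Redrawn clusters). Let the clusters be redrawn and let $M=K$. Let $V(\tau)$ be the largest size of a ball of radius $\tau$ in the cluster graph. Under Assumptions 5.1–5.2 and (5.1):

(a) Every successful protocol needs $T\ge cA/\min\{\tau,\sqrt{V(\tau)}\}$ rounds.

(b) For $n\ge2$, Algorithm 1 with (4.1) succeeds in $\mathcal O\big(A/\min\{\sqrt n,\,1+\tau/\mathrm{diam}\}\big)$ rounds.

(c) On rings with $K\ge\sqrt n$, Algorithm 1 with (4.2) succeeds in $\mathcal O\big(A/\sqrt{\min\{\tau,n\}}\big)$ rounds.

**Remark 5.8.** We always have $V(\tau)\le n$, and $V(\tau)\le2\tau+1$ on a ring. This gives the last three rows of Table 1. The proof of (a) applies to every data-independent rule for changing the clusters, so no such rule improves on uniform redrawing in these cases.

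## 6 Conclusions

In high dimension and with bounded messages, unlimited local work inside fixed clusters cannot remove the $L\Delta/\varepsilon^2$ cost in server rounds. Redrawing the clusters reduces this cost by a factor of order $\sqrt n$, which is optimal.

Two cases remain outside our results. One is a schedule that adapts to the data. The other is a partition drawn at random once, after the losses are chosen. With $M=K$ and large $\tau$, our bounds place the latter between $A/\sqrt n$ and $A$.

## A Preliminaries: The Hard Instance

The variable is $x=(x_1,\dots,x_S)$, with blocks in $\mathbb R^p$. The integers $S$ and $p$ are chosen in Appendix B. Let $\kappa\in(0,1/4)$ be the absolute constant of Lemma E.1, and set
$$\delta=\frac1{10\sqrt q},\qquad\theta=\frac{\kappa\delta}3.$$

**The path.** Fix a code $\mathcal C\subset\{\pm1/\sqrt p\}^p$ with pairwise distances at least $1$ and size $R\ge e^{p/8}$. A greedy choice works, because by Hoeffding's inequality each word excludes at most an $e^{-p/8}$ fraction of the cube. Fix $u_0\in\mathcal C$, and draw $u_1,\dots,u_S$ independently and uniformly from $\mathcal C$.

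**The tables.** For every *layer* $k\in[S]$ and *row* $v\in\mathcal C$, independently draw:

- masks $(\xi_{i,k,v})_{i\in[N]}$ from the centered Gaussian with covariance $I/p$ on the subspace $\{\sum_i\xi_i=0\}$ of $(\mathbb R^p)^N$;
- independent noises $z_{i,k,v}\sim\mathcal N(0,I_p/p)$ for $i\in[N]$.

The input $X_i$ of client $i$ consists of all the vectors
$$g_{i,k,v}=\xi_{i,k,v}+\theta z_{i,k,v}+\delta u_k\mathbf 1\{v=u_{k-1}\}.\tag{A.1}$$
After averaging over clients, row $u_{k-1}$ of layer $k$ points toward $u_k$, and the other rows are small.

Call the draw *regular* if every $\xi_{i,k,v}$ and $z_{i,k,v}$ has norm at most $3$. By Gaussian concentration, this fails with probability at most $2NS\,2^pe^{-2p}\le2NSe^{-p}$.

**The losses.** We use three fixed functions on $\mathbb R^p$.

- The gate is $\Gamma_v(y)=\chi(\|y-v\|^2)$. Here $\chi$ is smooth and nonincreasing, equals $1$ on $(-\infty,1/16]$, and vanishes on $[1/5,\infty)$. Different gates have disjoint supports.
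- The function $h(y)$ equals $\|y\|^2/2$ for $\|y\|\le2$, and $2\|y\|-2$ otherwise.
- The map $\psi$ is radial, with a smooth concave profile that is the identity on $[0,2]$ and constant on $[3,\infty)$. Thus $\psi(y)=y$ for $\|y\|\le2$ and $\|\psi\|\le3$. It is $1$-Lipschitz, and its second derivative is bounded by an absolute constant.

With $x_0=u_0$, define
$$\phi_i(x)=\sum_{k=1}^S\Big[\delta h(x_k)-\sum_{v\in\mathcal C}\Gamma_v(x_{k-1})\langle g_{i,k,v},\psi(x_k)\rangle\Big],\qquad\phi=\frac1N\sum_i\phi_i.\tag{A.2}$$

## B Proof of Theorem 5.3: Narrow Windows

We compare the real run with an experiment in which layer $k$ receives its signal only from window $k$ onward. In that experiment the last point of the path cannot be guessed.

### B.1 Reduction to guessing $u_S$

Let $C_1\ge1$ be the constant in Lemma E.1. Put
$$S=\Big\lfloor\frac{\kappa^2\delta A}{4C_1}\Big\rfloor,\qquad\ell=\frac{C_1\varepsilon}{\kappa\delta L},\qquad f_i(x)=\frac{L\ell^2}{C_1}\phi_i(x/\ell).$$
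Take $p=\lceil C_2\ln(NAB)\rceil$ for a large absolute constant $C_2$. The hypotheses give $S-1\ge cA/\sqrt q$ and $Sp\le d$. The losses ignore any remaining coordinates.

On a regular draw, Lemma E.1 shows that each $f_i$ is $L$-smooth and that
$$f(0)-\inf f\le\frac{4\delta SL\ell^2}{C_1}\le\Delta,\qquad\|\nabla f_i\|\le L\ell\sqrt S\le\tfrac12\sqrt{C_1L\Delta/\delta}\le G.$$
Moreover, $\|\nabla f(\hat x)\|\le\varepsilon$ implies that $u_S$ is the unique codeword nearest to $\hat x_S/\ell$.

Extend the protocol arbitrarily to inadmissible inputs. We will show that, for each seed, it guesses $u_S$ with probability at most $0.15$. A draw is regular with probability at least $0.9$. Some regular instance therefore has success probability at most $1/6$, which proves the theorem.

Fix the seed from now on. Add empty windows so that there are exactly $S-1$.

### B.2 Consistent inputs

Let $\mathcal D$ denote the path and all the masks. Given $\mathcal D$, the inputs $X_i$ are independent.

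For $l\in[S]$ and $t\in\{-1,0,1\}$, modify the last term of (A.1) as follows: keep it for $k<l$, multiply it by $t$ for $k=l$, and delete it for $k>l$. Let $Q_i^{l,t}$ be the resulting law of $X_i$ given $\mathcal D$. These Gaussian laws have the same null sets. We have $Q_i^{l,1}=Q_i^{l+1,0}$, and the real law is $Q_i^{S,1}$.

A *transcript* lists the client messages, which determine the helper messages. Call a set $H$ of events *closed* if it contains the past of each of its members. Given a transcript, let $\mathcal X_i(H)$ be the set of inputs on which client $i$, reading that transcript, would send the listed messages at all its events in $H$. Induction over the events shows that
$$\text{the run agrees with the transcript on }H\iff X_i\in\mathcal X_i(H)\text{ for every }i.\tag{B.1}$$

Write $\mathcal X_{i,l}$ for this set when $H$ consists of the first $l-1$ windows. Define
$$r_{i,l}(t)=\frac{Q_i^{l,t}(\mathcal X_{i,l})}{Q_i^{l,0}(\mathcal X_{i,l})},\qquad t=\pm1.$$
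In particular, $r_{i,1}(t)=1$.

### B.3 The delayed experiment

Draw $\mathcal D$ and generate the messages in order. Consider an event of client $i$ in window $w$, and let $\mathcal X$ be its current consistent set. Choose each possible message with probability
$$Q_i^{w,1}(\mathcal X')/Q_i^{w,1}(\mathcal X),$$
where $\mathcal X'\subseteq\mathcal X$ is the consistent set after that message. The denominators are almost surely positive.

Since $w\le S-1$, this transcript is independent of $u_S$. The probability of guessing $u_S$ from it is $1/R$.

Given $\mathcal D$, telescoping shows that a transcript has delayed probability
$$\prod_i\prod_{w=1}^{S-1}\frac{Q_i^{w,1}(\mathcal X_{i,w+1})}{Q_i^{w,1}(\mathcal X_{i,w})}=\frac{\prod_iQ_i^{S,1}(\mathcal X_{i,S})}{\prod_i\prod_{l=1}^Sr_{i,l}(1)}.\tag{B.2}$$
By (B.1), the numerator on the right is its real probability.

Set $\beta=1/(20NS)$, and call a ratio $r_{i,l}(t)$ *good* if it is at least $1-\beta$. A product of at most $NS$ good ratios is at least $19/20$. It remains to show that all ratios are likely to be good in the delayed experiment.

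### B.4 Bounding the first bad ratio

Fix a client $j$, a layer $l\ge2$ and a sign $t$. Let $H$ consist of the first $l-2$ windows and the past of $j$'s last event in window $l-1$, if there is one. Then $H$ is closed and $\mathcal X_j(H)=\mathcal X_{j,l}$.

Let $I$ contain $j$ and every client having an event of $H$ in window $l-1$. Narrowness gives $|I|\le q$. Since $N\ge2q$, we can choose a set $I'$ of $|I|$ clients disjoint from $I$.

**Comparison with an actual run.** The delayed rule at an event depends only on $\mathcal D$ and on the event's past. Hence, given $\mathcal D$, the transcript $Z$ on $H$ has delayed probability
$$\prod_{i\in I}\frac{Q_i^{l-1,1}(\mathcal X_i(H))}{\prod_{k\le l-1}r_{i,k}(1)}\ \prod_{i\notin I}\frac{Q_i^{l-1,0}(\mathcal X_i(H))}{\prod_{k\le l-2}r_{i,k}(1)}.\tag{B.3}$$
For $i\in I'$ we have $\mathcal X_i(H)=\mathcal X_{i,l-1}$. Its numerator therefore equals $Q_i^{l-1,-1}(\mathcal X_i(H))/r_{i,l-1}(-1)$.

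Let $\mathbb P_*$ describe an actual run on inputs that are independent given $\mathcal D$, with laws
$$Q_i^{l-1,1}\ \ (i\in I),\qquad Q_i^{l-1,-1}\ \ (i\in I'),\qquad Q_i^{l-1,0}\ \ (\text{otherwise}).$$
The ratios of layers below $l$, and also $r_{j,l}(t)$, are functions of $(\mathcal D,Z)$. When the former are all good, (B.3) is at most twice the corresponding $\mathbb P_*$-probability. Markov's inequality gives
$$\Pr_{\rm delayed}\big(\text{layers below }l\text{ are good and }r_{j,l}(t)\text{ is bad}\big)\le\frac2\beta\,\mathbb E_*(1-r_{j,l}(t))_+.\tag{B.4}$$

**Isolating layer $l$.** Let $Y$ denote all clients' inputs outside layer $l$. Given $Y$, the level sets of $Z$ are product sets in the layer-$l$ tables, by (B.1).

Let $\Lambda=dQ_j^{l,t}/dQ_j^{l,0}$. Under $\mathbb P_*$, client $j$ has law $Q_j^{l-1,1}=Q_j^{l,0}$. Thus (B.1) gives
$$r_{j,l}(t)=\mathbb E_*[\Lambda\mid\mathcal D,Z].$$
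Put $\rho=\mathbb E_*[\Lambda\mid\mathcal D,Z,Y]$. By Jensen's inequality,
$$\mathbb E_*(1-r_{j,l}(t))_+\le\mathbb E_*(1-\rho)_+.$$
Explicitly, $\rho$ is a ratio of two Gaussian measures of client $j$'s factor in the level set. The numerator has the mean of row $u_{l-1}$ shifted by $t\delta u_l$, and the denominator has no shift. So $\rho$ is a function of $Y,Z,u_{l-1},u_l$ and the masks of layer $l$. It involves no other masks.

**Hiding $u_{l-1}$.** Let $\mathbb P_0$ describe the run in which every client has law $Q_i^{l-1,0}$. The inputs under $\mathbb P_*$ arise from those under $\mathbb P_0$ by shifting row $u_{l-2}$ of layer $l-1$. The shift is $\delta u_{l-1}$ on $I$ and $-\delta u_{l-1}$ on $I'$.

This shift sums to zero, so it can be absorbed into the masks of that row. Its squared norm is at most $2q\delta^2$. The corresponding Gaussian likelihood ratio has second moment at most $e^{2q\delta^2p}$. Since $\rho$ depends on those masks only through $Y$ and $Z$, and $0\le(1-\rho)_+\le1$, Cauchy–Schwarz gives
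$$\mathbb E_*(1-\rho)_+\le e^{q\delta^2p}\big(\mathbb E_0(1-\rho)_+\big)^{1/2}.$$

Under $\mathbb P_0$, the pair $(u_{l-1},u_l)$ is uniform and independent of all inputs and masks. Layer $l$ is also independent of $Y$. We may therefore apply Lemma E.2 for each fixed $Y$ and $u_l$. Using $q\delta^2=1/100$, $\delta/\theta=3/\kappa$ and $R\ge e^{p/8}$, we obtain
$$\mathbb E_*(1-\rho)_+\le Ce^{3q\delta^2p/2}(Bp/R)^{1/4}\le C(Bp)^{1/4}e^{-p/64}.\tag{B.5}$$

### B.5 Combining the estimates

Sum (B.4) over $j$, $l$ and $t$. By (B.5), some ratio is bad in the delayed experiment with probability at most
$$CN^2S^2(Bp)^{1/4}e^{-p/64}.$$
Since $S\le A$, this is at most $1/20$ when $C_2$ is large.

When all ratios are good, (B.2) shows that the real probability is at least $19/20$ of the delayed one. The two joint laws of $\mathcal D$ and the transcript are therefore within total variation distance $1/10$. The real probability of guessing $u_S$ is at most $1/10+1/R\le0.15$. ∎

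## C Proof of Theorem 5.5: Fixed Clusters

**Lower bound.** Give all members of a cluster the same loss, and regard the cluster as a single client. Its gossip becomes internal computation, and its only events are its uploads. We apply Theorem 5.3 to these $K$ clients.

Each round is $1$-narrow, so $T\ge cA$.

Now put $q=\lfloor K/2\rfloor$. If $M>q$, then $\sqrt K/M\le2$ and we are done. Otherwise, any $\lfloor q/M\rfloor$ consecutive rounds contain uploads from at most $q$ clusters, so they form a $q$-narrow window. Hence
$$1+\frac{2TM}q\ge\frac{cA}{\sqrt q}.$$
By (5.1), the right side is at least $2$. It follows that $T\ge cA\sqrt K/M$.

**Upper bound.** We run SPIDER [9] over the clusters. Put
$$a=\lceil K/M\rceil,\qquad\gamma=\frac{\varepsilon}{200L(1+\sqrt{a/M})}.$$
An epoch first spends $a$ rounds collecting $v=\hat g(x)$ at the current point. It then takes $a$ steps $x\leftarrow x-\mathrm{step}(v)$. Between consecutive steps, it spends one round sampling $M$ clusters uniformly, and adds their average change in $\hat g_i$ to $v$.

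Each update is conditionally unbiased for the change in $\hat g$. By (E.3), its variance is at most $4L^2\gamma^2/M$. Throughout the epoch,
$$\mathbb E\|v-\nabla f(x)\|\le2L\gamma\sqrt{a/M}+L\gamma/2\le\varepsilon/20.$$
By Lemma E.3, $J=\mathcal O(A(1+\sqrt K/M))$ steps suffice. They take at most $2J+2a$ rounds, and $a\le2A\sqrt K/M$. ∎

## D Proof of Theorem 5.7: Redrawn Clusters

**Lower bound.** Within a round, the past of a client event involves only clients at distance at most $\tau$. Each round is thus $V(\tau)$-narrow, and $V(\tau)\le n\le N/2$. Theorem 5.3 gives $T\ge cA/\sqrt{V(\tau)}$.

Alternatively, make each local step a window and the upload another. Attach the server's broadcast to the first window of its round. These windows are $1$-narrow, so $(\tau+1)T\ge cA$. This proves (a).

**Upper bounds.** Set $\gamma=\varepsilon/(200L)$. Choose
$$s=\min\{\lfloor\sqrt n\rfloor,\ 1+\lfloor\tau/(2\,\mathrm{diam})\rfloor\}\ \text{ in (b)},\qquad s=\lfloor\sqrt{\min\{\tau,n\}}\rfloor\ \text{ in (c)}.$$
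The relay then fits into $\tau$ local steps.

Condition on earlier rounds and on the batches $\mathcal B_1,\dots,\mathcal B_{r-1}$. This fixes $y_{r-1}$ and $y_r$. The batch $\mathcal B_r$ is a uniform $s$-subset of $[N]\setminus\mathcal U_r$, and $\|D_i\|\le2L\gamma$ by (E.3).

Under either update rule, the increment has conditional variance at most $4L^2\gamma^2/s$. The centered increments are martingale differences. Their partial sums within a phase therefore have expected norm at most $2L\gamma$.

Under (4.1), the conditional mean of the increment is exactly $\hat g(y_r)-\hat g(y_{r-1})$. Under (4.2), it differs from this by at most
$$4L\gamma|\mathcal U_r|/N\le4L\gamma s^2/N.$$
In (c) we have $s^3\le n^{3/2}\le N$, so the accumulated bias is at most $4L\gamma$. In both cases,
$$\mathbb E\|v_r-\nabla f(y_r)\|\le2L\gamma+4L\gamma+L\gamma/2\le\varepsilon/20.$$
By Lemma E.3, $J=\mathcal O(A)$ steps suffice. They take $2\lceil J/s\rceil=\mathcal O(A/s)$ rounds.

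**Message lengths.** Here and in Appendix C, each message contains a constant number of vectors. Iterates lie on the grid of mesh $\gamma/(4\sqrt d)$. Gradient sums and relay estimates lie on a grid of mesh $L\gamma/(Ns\sqrt d)$, with $s=1$ in Appendix C. Their norms are at most $\mathrm{poly}(d,N,A,2+G/\varepsilon)$ mesh lengths. This gives the bit bound stated after (5.1). ∎

## E Supporting Lemmas

### E.1 Lemma for the landscape

**Lemma E.1.** There are absolute constants $C_1\ge1$ and $\kappa\in(0,1/4)$ such that, on every regular draw:

(i) each $\phi_i$ is $C_1$-smooth and $\|\nabla\phi_i\|\le C_1\sqrt S$;

(ii) $\phi(0)-\inf\phi\le4\delta S$;

(iii) $\|\nabla\phi(x)\|\le\kappa\delta$ implies $\|x_S-u_S\|\le1/4$.

*Proof.* We have $\|g_{i,k,v}\|\le4$, and the gates have disjoint supports. So each summand over $k$ in (A.2) has a bounded and Lipschitz gradient, with absolute constants. The summands with even $k$ use disjoint blocks, as do those with odd $k$. This proves (i).

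Since the masks sum to zero,
$$b_{k,v}:=\frac1{N\delta}\sum_ig_{i,k,v}\quad\text{satisfies}\quad\|b_{k,v}-u_k\mathbf 1\{v=u_{k-1}\}\|\le\kappa.\tag{E.1}$$
Thus $\phi\ge-3(1+\kappa)\delta S$. Together with $\phi(0)=0$, this proves (ii).

For (iii), differentiate:
$$\frac{\nabla_{x_k}\phi}\delta=\nabla h(x_k)-D\psi(x_k)^\top\sum_v\Gamma_v(x_{k-1})b_{k,v}-\sum_v\nabla\Gamma_v(x_k)\langle b_{k+1,v},\psi(x_{k+1})\rangle.$$
The last term is absent for $k=S$. Suppose that $\|\nabla\phi(x)\|\le\kappa\delta$.

If $\|x_k\|>2$, the first term has norm $2$, the second has norm at most $1+\kappa$, and the third vanishes. This is impossible. Hence every block has norm at most $2$.

Put $\lambda_k=-2\chi'(\|x_k-u_k\|^2)\in[0,C]$. By (E.1),
$$\big\|x_k-\Gamma_{u_{k-1}}(x_{k-1})u_k+\lambda_k\langle u_{k+1},x_{k+1}\rangle(x_k-u_k)\big\|\le C\kappa,\tag{E.2}$$
again without the last term when $k=S$. Here $C$ depends only on $\chi$.

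If $\langle u_k,x_k\rangle<0$, then $\|x_k-u_k\|>1$, so $\lambda_k=0$. Taking the inner product with $u_k$ in (E.2) then gives $\langle u_k,x_k\rangle\ge-C\kappa$. This inequality therefore holds for every $k$.

For small $\kappa$, it follows that $1+\lambda_k\langle u_{k+1},x_{k+1}\rangle\ge1/2$. Whenever $\Gamma_{u_{k-1}}(x_{k-1})=1$, (E.2) now gives
$$\|x_k-u_k\|\le2C\kappa\le1/4,$$
and hence $\Gamma_{u_k}(x_k)=1$. Induction from $x_0=u_0$ proves (iii). ∎

### E.2 Lemma for a single layer

**Lemma E.2.** Consider one layer without signal, so that $g_{i,v}=\xi_{i,v}+\theta z_{i,v}$. Let $Z$ be a function of the $N\ge2$ tables with at most $2^B$ values, whose level sets are product sets. Fix a client $j$ and a vector $w$ with $\|w\|=\delta$.

Given the masks, let $\alpha_0(\zeta)$ be the probability of client $j$'s factor of $\{Z=\zeta\}$. Let $\alpha_1(\zeta)$ be that probability after adding $w$ to $g_{j,v}$. Put $\rho_v=\alpha_1(Z)/\alpha_0(Z)$. Then
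$$\frac1R\sum_{v\in\mathcal C}\mathbb E(1-\rho_v)_+\le\sqrt2\,\frac\delta\theta\,e^{\delta^2p}\sqrt{\frac{Bp}R}.$$

*Proof.* Let $\mu_\xi$ be the law of $Z$ when the tables have means $\xi$. Discard values whose level sets are null.

*Sensitivity to one row.* For a standard Gaussian vector $W$ and an event $E$,
$$\|\mathbb E[W\mid E]\|^2\le2\ln(1/\Pr(E)).$$
Indeed, with $y=\mathbb E[W\mid E]$, Jensen's inequality gives $e^{\|y\|^2}\le\mathbb E[e^{\langle y,W\rangle}\mid E]\le e^{\|y\|^2/2}/\Pr(E)$.

Write the tables as $\xi+(\theta/\sqrt p)W$. Then
$$\nabla_\xi\mu_\xi(\zeta)=\frac{\sqrt p}\theta\,\mu_\xi(\zeta)\,\mathbb E[W\mid Z=\zeta].$$
Let $\nabla_v$ differentiate with respect to all $N$ means in row $v$, and put $F_v(\xi)=\sum_\zeta\|\nabla_v\sqrt{\mu_\xi(\zeta)}\|^2$. For every $\xi$,
$$\sum_vF_v(\xi)\le\frac p{2\theta^2}\sum_\zeta\mu_\xi(\zeta)\ln\frac1{\mu_\xi(\zeta)}\le\frac{Bp}{2\theta^2}.$$

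*A balanced shift.* Choose $j'\ne j$. For $a,b\in\{0,1\}$, let $\mu^{ab}$ be the law of $Z$, given $\xi$, after adding $aw$ to $g_{j,v}$ and $-bw$ to $g_{j',v}$.

The combined shift $\omega$ for $a=b=1$ sums to zero and has norm $\sqrt2\delta$. For $t\in[0,1]$, the density of $\xi+t\omega$ relative to $\xi$ therefore has second moment at most $e^{2\delta^2p}$. Integrating along the segment and applying Cauchy–Schwarz gives
$$\mathbb E\big\|\sqrt{\mu^{11}}-\sqrt{\mu^{00}}\big\|\le\sqrt2\delta\int_0^1\mathbb E\sqrt{F_v(\xi+t\omega)}\,dt\le\sqrt2\delta e^{\delta^2p}\sqrt{\mathbb EF_v(\xi)}.$$
The average of the right side over $v$ is at most $(\delta/\theta)e^{\delta^2p}\sqrt{Bp/R}$.

*A shift of one client.* This step is the rectangle inequality of [18]. The product structure gives $\mu^{ab}=\alpha_a\beta_b$, where $\beta_b$ collects the other clients' factors. Since $\beta_0+\beta_1\ge2\sqrt{\beta_0\beta_1}$,
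$$\begin{aligned}\big\|\sqrt{\mu^{10}}-\sqrt{\mu^{00}}\big\|^2&\le\sum_\zeta(\beta_0+\beta_1)(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2\\&=4-2\sum_\zeta(\beta_0+\beta_1)\sqrt{\alpha_0\alpha_1}\\&\le4-4\sum_\zeta\sqrt{\mu^{00}\mu^{11}}=2\big\|\sqrt{\mu^{11}}-\sqrt{\mu^{00}}\big\|^2.\end{aligned}$$
Finally,
$$\mathbb E[(1-\rho_v)_+\mid\xi]=\mathrm{TV}(\mu^{00},\mu^{10})\le\big\|\sqrt{\mu^{10}}-\sqrt{\mu^{00}}\big\|.$$
Combining these estimates proves the lemma. ∎

### E.3 Lemma for normalized descent

The rounding in Section 4 and Assumption 5.1 give
$$\|\hat g_i(x)-\nabla f_i(x)\|\le L\gamma/2,\qquad\|\hat g_i(x)-\hat g_i(y)\|\le2L\gamma\quad\text{if }\|x-y\|\le\gamma.\tag{E.3}$$

**Lemma E.3.** Let $x^0=0$ and $x^{t+1}=x^t-\mathrm{step}(v^t)$. Suppose that
$$\gamma\le\frac\varepsilon{20L},\qquad J\ge\frac{20\Delta}{\gamma\varepsilon},\qquad\mathbb E\|v^t-\nabla f(x^t)\|\le\frac\varepsilon{20}\quad(0\le t<J).$$
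Then a uniformly chosen point among $x^0,\dots,x^{J-1}$ is $\varepsilon$-stationary with probability at least $2/3$.

*Proof.* We have $\|\mathrm{step}(v)\|\le\gamma$ and $\langle v,\mathrm{step}(v)\rangle\ge\frac34\gamma\|v\|$. Smoothness gives
$$f(x^{t+1})\le f(x^t)-\tfrac34\gamma\|\nabla f(x^t)\|+\tfrac74\gamma\|v^t-\nabla f(x^t)\|+\tfrac12L\gamma^2.$$
Summing and taking expectations,
$$\frac1J\sum_{t<J}\mathbb E\|\nabla f(x^t)\|\le\frac43\Big(\frac\varepsilon{20}+\frac{7\varepsilon}{80}+\frac\varepsilon{40}\Big)<\frac\varepsilon3.$$
Markov's inequality completes the proof. ∎
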